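# SUBGRADIENTS OF MINIMAX VALUES: AN EXTENSION OF ROCKAFELLAR'S PERTURBATION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's perturbation theorem estimates the subgradients of $\inf_xP(x,u)$ by multipliers, for lower semicontinuous $P$. We extend it, in finite dimensions, to minimax values over homotopy-stable classes of any dimension $k$, such as mountain pass and linking values (suitably relaxed when $P$ is discontinuous). We assume a compactness condition, and that the boundary of the class stays below the minimax level. The multipliers come from a normal cone of order $k$. An estimate in limit form needs no further hypothesis. The estimate by multipliers holds when the singular multiplier cone is pointed, a condition not needed for the infimum. Examples show that in general Clarke's normal cone cannot be substituted, the order cannot be lowered, and pointedness cannot be dropped.

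*Key words and phrases:* Subgradient calculus, minimax values, normal cones, Lagrange multipliers.

## 1. INTRODUCTION

In 1985, Rockafellar [18] derived a large part of subgradient calculus from one theorem about $p(u)=\inf_xP(x,u)$, where $P:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ is lower semicontinuous. Suppose that $p(\bar u)$ is finite and that, for some $\delta>0$ and $\bar\alpha>p(\bar u)$,

$$\{x\mid \exists u \text{ with } |u-\bar u|\le\delta,\ P(x,u)\le\bar\alpha\}\quad\text{is bounded.}\tag{1.1}$$

His theorem 3.1 estimates the limiting subgradients of $p$ by

$$\hat\partial p(\bar u)\subset M:=\bigcup_x\{y\mid(0,y)\in\hat\partial P(x,\bar u)\},\qquad 
\hat\partial^\infty p(\bar u)\subset M^\infty:=\bigcup_x\{y\mid(0,y)\in\hat\partial^\infty P(x,\bar u)\},\tag{1.2}$$

where $x$ ranges over the minimizers. When $M^\infty$ is pointed, Clarke's subgradients of $p$ consequently lie in $\operatorname{co}[M+M^\infty]$. When $M^\infty=\{0\}$, the function $p$ is Lipschitz continuous near $\bar u$.

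The theorem is now standard [19, theorem 10.13]. Condition (1.1) has been weakened to inner semicompactness or restricted inf-compactness [1, 9, 15]. There are infinite-dimensional and directional versions [13, 15], conservativity results for definable data [2, 16], and versions for maximal values [10].

The infimum is only the lowest of the values singled out by the topology of a problem. Our purpose is to extend the theorem to the higher ones, keeping $P$ an arbitrary lower semicontinuous function, so that the parameter may move the constraints.

Differentiation of minimax values in a parameter underlies Struwe's monotonicity method [20]. The closest results we know concern minimax values of generating functions. These are unconstrained and locally Lipschitzian, and Clarke's subgradients of the value lie in the convex hull of the parameter derivatives at critical points; see Wei [22], and also [3]. There is a formally similar estimate for direct images of sheaves [11, section 5.4], which Vichery [21] has applied to subgradient calculus.

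Without Lipschitz continuity, the obvious extension of (1.2) is false. In example 5.1, $P$ is continuous and Clarke's subgradients of $P$ produce no nonzero multiplier, ordinary or singular, yet the mountain pass value is $|u|^{1/2}$. We therefore introduce normal cones of order $k=0,1,\dots$, where order $0$ gives the limiting normal cone.

Theorem 3.1 shows that the cone of order $k$ governs $k$-dimensional minimax values. It assumes a boundary condition and a compactness condition, and its estimate by multipliers requires pointedness. For the infimum it returns (1.2) without pointedness, also under restricted inf-compactness. It does not sharpen that case: what is new is the estimate for the other minimax values. Theorem 4.1 extends the result on explicit constraints [18, theorem 3.2] in the same way.

We keep the notation of [18], in which hats denote limiting objects. Thus $\hat N_G(z)$ consists of the limits of proximal normals to $G$ at points tending to $z$, and $N_G(z)=\operatorname{cl}\operatorname{co}\hat N_G(z)$ is Clarke's normal cone. The sets $\hat\partial f(x)$ and $\hat\partial^\infty f(x)$ consist of the $y$ for which $(y,-1)$, respectively $(y,0)$, lies in $\hat N_{\operatorname{epi}f}(x,f(x))$. The sets $\partial f(x)$ and $\partial^\infty f(x)$ are obtained likewise from $N_{\operatorname{epi}f}$. We call $f$ *strictly lower semicontinuous* at $x$ if $\operatorname{epi}f$ is locally closed at $(x,f(x))$. A cone is *pointed* if no finite sum of nonzero elements of it vanishes.

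We write $\mathbb B$ for the closed unit ball, $d_G$ for the distance to $G$, and $\Pi_G(z)$ for the set of points of $G$ nearest to $z$. The set of convex combinations of at most $j$ points of $A$ is $\operatorname{co}_jA$.

The following standard facts [5, 18, 19] will be used.

* For locally Lipschitzian $f$, the set $\hat\partial f(x)$ is nonempty, consists of the limits of proximal subgradients, is bounded by the Lipschitz modulus $\operatorname{Lip}_f(x)$, and has convex hull $\partial f(x)$. The graph of $\hat\partial f$ is closed, and $\hat\partial(f+g)\subset\hat\partial f+\hat\partial g$ for two such functions.
* If $f$ is strictly lower semicontinuous at $x$ and $\partial^\infty f(x)=\{0\}$, then $f$ is Lipschitz continuous near $x$, with $\operatorname{Lip}_f(x)=\max\{|y|\mid y\in\partial f(x)\}$. If $\partial f(x)$ is moreover a singleton, $f$ is strictly differentiable at $x$.
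* The convex hull of a closed pointed cone is closed.
* If $G$ is locally closed at $z$ and $N_G(z)=\{0\}$, then $z\in\operatorname{int}G$.

## 2. TECHNICAL PRELIMINARIES

For a nonempty closed set $G$ and an integer $k\ge0$, put

$$\Delta^k_G(z):=\mathbb R_+\,[\,z-\operatorname{co}_{k+1}\Pi_G(z)\,].$$

The *normal cone of order $k$* at $\bar z\in G$ is

$$N^k_G(\bar z):=\{\lim\zeta^\nu\mid \zeta^\nu\in\Delta^k_G(z^\nu),\ z^\nu\to\bar z\}.\tag{2.1}$$

For $k=0$ this is Mordukhovich's description of the limiting normal cone [15]. A related cone, built from the full generalized gradient of $d_G$ at outside points, was used by Cornet and Czarnecki [6].

**PROPOSITION 2.1.** One has $\hat N_G(\bar z)=N^0_G(\bar z)\subset N^1_G(\bar z)\subset\cdots$, and

$$\hat\partial(\tfrac12d_G^2)(z)\subset z-\Pi_G(z)\quad\text{for all }z.\tag{2.2}$$

Moreover $N^k_G(\bar z)\subset N_G(\bar z)$ in each of the following cases.

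(a) $\hat N_G(\bar z)$ is pointed. Then $N^k_G(\bar z)\subset\operatorname{co}_{k+1}\hat N_G(\bar z)$.

(b) $\Pi_G$ is single-valued near $\bar z$, as it is for convex or prox-regular sets [17]. Then $N^k_G(\bar z)=\hat N_G(\bar z)$.

(c) $G$ agrees near $\bar z$ with a cone having vertex $\bar z$, as it does for finite unions of convex polyhedra.

*Proof.* The proximal normals at $z'\in G$ are the nonnegative multiples of the vectors $z-z'$ with $z'\in\Pi_G(z)$, where $z$ can be taken arbitrarily near $z'$. This gives the first assertion and (b).

If $z'\in\Pi_G(z)$, then $\frac12|\cdot-z'|^2$ majorizes $\frac12d_G^2$ with equality at $z$. Any proximal subgradient of $\frac12d_G^2$ at $z$ therefore equals $z-z'$. Taking limits gives (2.2).

An element of $N^k_G(\bar z)$ is a limit of sums of $k+1$ proximal normals at points tending to $\bar z$. In case (a) the summands are bounded, since otherwise division by the largest norm would contradict pointedness in the limit. Passing to a subsequence proves (a). In case (c), a proximal normal at a point $z'$ near $\bar z$ is also one at $\bar z+t(z'-\bar z)$ for $0<t\le1$. Each summand then already lies in $\hat N_G(\bar z)$. ■

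We next define minimax values, following the idea of homotopy-stable families [8]. Let $\Omega\subset\mathbb R^n$ be open and let $B\subset\Omega$ be compact, possibly empty. A *minimax class of dimension at most $k$, with boundary $B$,* is a nonempty set $\Gamma$ of continuous maps $\gamma:S_\gamma\to\Omega$ with two properties.

* Each $S_\gamma$ is a nonempty compact metric space of covering dimension at most $k$. Equivalently [7], it has arbitrarily fine finite closed covers in which no point lies in more than $k+1$ sets.
* With each $\gamma$, the class contains every map homotopic to $\gamma$ in $\Omega$ relative to $\gamma^{-1}(B)$.

Examples are the paths joining two given points (mountain pass, $k=1$), the maps of a $k$-ball with prescribed boundary values (linking), and a free homotopy class of maps from a compact $k$-dimensional polyhedron into $\Omega$. The *point class* consists of all maps from a one-point space into $\Omega=\mathbb R^n$, with $B=\varnothing$ and $k=0$.

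Fix a minimax class $\Gamma$ of dimension at most $k$. Call a compact set $K\subset\Omega$ *essential* if each of its neighborhoods contains the image of some $\gamma\in\Gamma$. A compact subset of $\Omega$ that contains an essential set is essential. From now on,

$$p(u):=\inf_{K\text{ essential}}\ \sup_{x\in K}P(x,u).\tag{2.3}$$

For the point class, $p(u)=\inf_xP(x,u)$. Part (b) below shows that (2.3) is the usual minimax value for continuous functions, also on reasonable feasible sets. For $G\subset\mathbb R^n\times\mathbb R^d$ we write $G(a)=\{x\mid(x,a)\in G\}$.

**PROPOSITION 2.2.** (a) If $G$ is closed and $W\subset\Omega$ is compact, then $\{a\mid G(a)\cap W\text{ is essential}\}$ is closed.

(b) Suppose $P(\cdot,u)=f+\delta_A$, where $f$ is finite and continuous and the closed set $A\supset B$ is a retract of one of its neighborhoods (for instance $A=\mathbb R^n$). Then

$$p(u)=\inf\{\max\nolimits_s f(\gamma(s))\mid\gamma\in\Gamma,\ \gamma(S_\gamma)\subset A\}.$$

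*Proof.* If $a^\nu\to a$, every open set containing $G(a)\cap W$ contains $G(a^\nu)\cap W$ for large $\nu$. This proves (a).

In (b), "$\le$" holds because images of members of $\Gamma$ are essential. Conversely, let $K\subset A$ be essential, let $\pi$ be the retraction, and let $\varepsilon>0$. Take $\gamma\in\Gamma$ with image in a small neighborhood of $K$. The segments from $\gamma(s)$ to $\pi(\gamma(s))$ then lie in $\Omega$, and they are single points on $\gamma^{-1}(B)$. Hence $\pi\circ\gamma\in\Gamma$, and $f\circ\pi\circ\gamma\le\max_Kf+\varepsilon$ if the neighborhood is small enough. ■

Let $p(\bar u)$ be finite. Our *boundary condition*, vacuous when $B=\varnothing$, is

$$\exists\,\beta<p(\bar u)\text{ such that }P(x,u)\le\beta\text{ for all }x\in B\text{ and all }u\text{ near }\bar u.\tag{2.4}$$

Our *compactness condition* asks for a compact set $X$, with $B\subset X\subset\{x\in\Omega\mid P(x,\bar u)\le p(\bar u)\}$, such that

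$$\begin{gathered}\text{for each }\varepsilon>0\text{ and all }(u,\alpha)\in\operatorname{epi}p\text{ near enough to }(\bar u,p(\bar u)),\\ \{x\in X+\varepsilon\mathbb B\mid P(x,u)\le\alpha\}\text{ contains an essential set.}\end{gathered}\tag{2.5}$$

**PROPOSITION 2.3.** Let $P$ be lower semicontinuous.

(a) If (1.1) and (2.4) hold and the set in (1.1) lies in $\Omega$, then (2.5) holds with $X=\{x\mid P(x,\bar u)\le p(\bar u)\}$.

(b) For the point class, let $X\subset\operatorname{argmin}P(\cdot,\bar u)$ be compact. Suppose that whenever $u^\nu\to\bar u$ and $\limsup p(u^\nu)\le p(\bar u)$, there are minimizers of $P(\cdot,u^\nu)$, along a subsequence, that converge to a point of $X$. Then (2.5) holds.

*Proof.* (a) The set in (1.1) is compact by lower semicontinuity. Let $|u-\bar u|\le\delta$ and $p(u)\le\alpha<\bar\alpha$. The set $\{x\mid P(x,u)\le\alpha'\}$ is essential for $\alpha<\alpha'<\bar\alpha$, and hence for $\alpha'=\alpha$ by proposition 2.2(a). By compactness and lower semicontinuity, this last set lies in $X+\varepsilon\mathbb B$ when $(u,\alpha)$ is near $(\bar u,p(\bar u))$.

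(b) A sequence $(u^\nu,\alpha^\nu)$ violating (2.5) would contradict the hypothesis, because singletons are essential. ■

Part (b) covers restricted inf-compactness, and also inner semicontinuity of the solution mapping, for which $X$ is a single point.

## 3. THE PERTURBATION THEOREM

We can now state the main result.

**THEOREM 3.1.** Let $P:\mathbb R^n\times\mathbb R^m\to\overline{\mathbb R}$ be lower semicontinuous, and define $p$ by (2.3) for a minimax class of dimension at most $k$. Suppose that $p(\bar u)$ is finite and that (2.4) and (2.5) hold. Put $\bar a=(\bar u,p(\bar u))$ and

$$M_k:=\bigcup_{x\in X}\{y\mid(0,y,-1)\in N^k_{\operatorname{epi}P}(x,\bar a)\},\qquad 
M_k^\infty:=\bigcup_{x\in X}\{y\mid(0,y,0)\in N^k_{\operatorname{epi}P}(x,\bar a)\}.\tag{3.1}$$

Then $p$ is strictly lower semicontinuous at $\bar u$, and the following hold.

(a) Every $b\in\hat N_{\operatorname{epi}p}(\bar a)$ has the form $b=\lim_\nu\sum_{i=1}^{m+2}b_i^\nu$, where

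$$(v_i^\nu,b_i^\nu)\in\Delta^k_{\operatorname{epi}P}(x_i^\nu,a^\nu),\qquad v_i^\nu\to0,\quad x_i^\nu\to x_i\in X,\quad a^\nu\to\bar a.$$

(b) For the point class, $\hat\partial p(\bar u)\subset M_0$ and $\hat\partial^\infty p(\bar u)\subset M_0^\infty$.

(c) For any class, if $M_k^\infty$ is pointed, then

$$\partial p(\bar u)\subset\operatorname{co}[M_k+M_k^\infty],\qquad\partial^\infty p(\bar u)\subset\operatorname{co}M_k^\infty.\tag{3.2}$$

(d) If $M_k^\infty=\{0\}$, then $p$ is Lipschitz continuous near $\bar u$, and

$$\varnothing\ne\partial p(\bar u)\subset\operatorname{co}M_k,\qquad\operatorname{Lip}_p(\bar u)\le\sup_{y\in M_k}|y|.$$

If in addition $M_k=\{y\}$, then $p$ is strictly differentiable at $\bar u$ with gradient $y$.

*Remark 3.1.* For the point class, every $x\in X$ is a minimizer. By propositions 2.1 and 2.3(a), assertion (b) therefore contains (1.2). For other classes, $X$ may include points with $P(x,\bar u)<p(\bar u)$. They have to be counted, because a feasible set can pinch off below the minimax level.

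The proof uses two lemmas. The first treats Lipschitzian functions. It glues descent directions by a partition of unity, as in [4], and uses covers of order $k+1$, as in finite-dimensional selection theory [14].

**LEMMA 3.1.** Let $W\subset\Omega$ be compact, and suppose that $\Gamma_W=\{\gamma\in\Gamma\mid\gamma(S_\gamma)\subset W\}$ is nonempty. For a locally Lipschitzian $Q:\mathbb R^n\times\mathbb R^d\to\mathbb R$, put

$$q(a)=\inf_{\gamma\in\Gamma_W}\max_sQ(\gamma(s),a).\tag{3.3}$$

Let $b$ be a proximal subgradient of $q$ at $a_0$, and assume

$$Q(\cdot,a_0)<q(a_0)\text{ on }B\cap W,\qquad Q(\cdot,a_0)>q(a_0)\text{ on }\operatorname{bd}W.\tag{3.4}$$

Then $b\in\operatorname{co}_{d+1}Y$, where

$$Y=\{b'\mid\exists x\in W\text{ with }Q(x,a_0)=q(a_0),\ (0,b')\in\operatorname{co}_{k+1}\hat\partial Q(x,a_0)\}.$$

For the point class, $b\in Y$.

*Proof.* Choose $\sigma\ge0$ and a closed ball $A$ about $a_0$ on which

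$$q(a)\ge q(a_0)+b\cdot(a-a_0)-\sigma|a-a_0|^2.$$

For the point class, a minimizer $x$ of $Q(\cdot,a_0)$ on $W$ is interior to $W$ by (3.4). Since $Q(x',a)\ge q(a)$ for $x'\in W$, the vector $(0,b)$ is a proximal subgradient of $Q$ at $(x,a_0)$. We turn to the general case.

*Step 1: regularization.* Let $Z$ be a closed ball with $W\times A\subset\operatorname{int}Z$, and let $L$ be a Lipschitz constant of $Q$ on $Z$. For $\lambda>0$ put

$$Q_\lambda(z)=\min_{\zeta\in Z}\{Q(\zeta)+|z-\zeta|^2/(2\lambda)\},$$

and let $T_\lambda(z)$ be the set of vectors $(z-\zeta)/\lambda$ with $\zeta$ a minimizer. The function $Q_\lambda$ is locally Lipschitzian, $T_\lambda$ has nonempty values and closed graph, and

$$Q_\lambda(z')\le Q_\lambda(z)+\xi\cdot(z'-z)+|z'-z|^2/(2\lambda)\quad\text{for }\xi\in T_\lambda(z).\tag{3.5}$$

For $z\in Z$ we have $0\le Q(z)-Q_\lambda(z)\le\lambda L^2/2$, and every minimizer satisfies $|z-\zeta|\le2L\lambda$. For small $\lambda$ and $z\in W\times A$, the minimizers are thus interior to $Z$, so that $(z-\zeta)/\lambda\in\hat\partial Q(\zeta)$.

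Define $q_\lambda$ from $Q_\lambda$ by (3.3). It is continuous and converges to $q$ uniformly on $A$. Let $a_\lambda$ minimize $q_\lambda(a)-b\cdot(a-a_0)+(\sigma+1)|a-a_0|^2$ over $A$. Then $a_\lambda\to a_0$. For small $\lambda$, the vector

$$b_\lambda=b-2(\sigma+1)(a_\lambda-a_0)$$

is a proximal subgradient of $q_\lambda$ at $a_\lambda$, and (3.4) holds for $Q_\lambda,q_\lambda,a_\lambda$.

Fix such a $\lambda$, and write $\phi=Q_\lambda$, $T=T_\lambda$, $a=a_\lambda$ and $c=q_\lambda(a)$. We claim that $b_\lambda$ lies in the convex hull of the compact set

$$Y_\lambda=\{b'\mid\exists x\in W\text{ with }\phi(x,a)=c,\ (0,b')\in\operatorname{co}_{k+1}T(x,a)\}.$$

If not, there are $w\in\mathbb R^d$ and $\theta\in\mathbb R$ with

$$\theta<b_\lambda\cdot w,\qquad b'\cdot w<\theta\quad\text{for all }b'\in Y_\lambda.\tag{3.6}$$

(If $Y_\lambda$ is empty, take $w=0$ and $\theta=-1$.)

*Step 2: common descent directions.* There is a $\delta>0$ with the following property.

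(∗) If $x,x_0,\dots,x_k\in W$, $|\phi(x,a)-c|\le\delta$, $|x_j-x|\le\delta$ and $\xi_j\in T(x_j,a)$, then some $h$ with $|h|\le1/\delta$ satisfies $\xi_j\cdot(h,w)<\theta$ for all $j$.

Otherwise, take counterexamples for $\delta=1/\nu$ and pass to the limit along a subsequence. We obtain $x\in W$ with $\phi(x,a)=c$, and $\xi_j=(v_j,b_j)\in T(x,a)$. The system $v_j\cdot h+b_j\cdot w<\theta$, $j=0,\dots,k$, has no solution, since a solution would serve for large $\nu$. By the theorem of the alternative, there are weights $\mu_j\ge0$ with sum $1$ such that $\sum\mu_jv_j=0$ and $\sum\mu_jb_j\cdot w\ge\theta$. But $\sum\mu_jb_j\in Y_\lambda$, contrary to (3.6).

Decrease $\delta$ so that $\phi(\cdot,a)<c-\delta$ on $B\cap W$ and $\phi(\cdot,a)>c+\delta$ on $\operatorname{bd}W$. The set $\{x\in W\mid\phi(x,a)\le c+\delta\}$ is then at a distance $\tau>0$ from the complement of $W$.

*Step 3: deformation.* Let $0<t<\min\{1,\tau\delta\}$ and $0<\varepsilon<\delta$. Choose $\gamma\in\Gamma_W$, with domain $S$, such that $\phi(\gamma(s),a)\le c+\varepsilon$ on $S$. Cover $S$ by finitely many nonempty closed sets $V_j$ with $\operatorname{diam}\gamma(V_j)\le\varepsilon$, so that each index set $J(s)=\{j\mid s\in V_j\}$ has at most $k+1$ elements. Choose $x_j\in\gamma(V_j)$ and $\xi_j\in T(x_j,a)$.

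Let $S_1=\{s\mid\phi(\gamma(s),a)\ge c-\delta/2\}$. For $s\in S_1$, property (∗) gives $h_s$ with $|h_s|\le1/\delta$ and $\xi_j\cdot(h_s,w)<\theta$ for $j\in J(s)$. Because the $V_j$ are closed,

$$O_s=\{s'\mid J(s')\subset J(s),\ \phi(\gamma(s'),a)>c-\delta\}$$

is an open neighborhood of $s$. It misses $\gamma^{-1}(B)$. Finitely many of the $O_s$, together with $S\setminus S_1$, cover $S$. Combine the vectors $h_s$ by a subordinate partition of unity, assigning the vector $0$ to $S\setminus S_1$. This gives a continuous $h:S\to\mathbb R^n$ with

$$|h|\le1/\delta,\qquad h=0\text{ on }\gamma^{-1}(B),\qquad\xi_j\cdot(h(s),w)<\theta\ \text{ for }s\in S_1,\ j\in J(s).$$

The linear homotopy from $\gamma$ to $\gamma+th$ stays in $W$, so $\gamma+th\in\Gamma_W$. On $S_1$ apply (3.5) at $(x_j,a)$ for some $j\in J(s)$, and off $S_1$ use the Lipschitz continuity of $\phi$. With $\kappa$ independent of $t$, $\varepsilon$ and $\gamma$, we get

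$$\phi(\gamma(s)+th(s),a+tw)\le\begin{cases}c+t\theta+\kappa(\varepsilon+t^2)&\text{if }s\in S_1,\\ c-\delta/2+\kappa t&\text{if }s\notin S_1.\end{cases}$$

Letting $\varepsilon\downarrow0$ gives $q_\lambda(a+tw)\le c+t\theta+\kappa t^2$ for small $t>0$. Since $b_\lambda$ is a proximal subgradient, $b_\lambda\cdot w\le\theta$. This contradicts (3.6) and proves the claim.

*Step 4: passage to the limit.* By Carathéodory's theorem, $b_\lambda$ is a convex combination of $d+1$ vectors $b_i\in Y_\lambda$, with associated points $x_i\in W$. Each $(0,b_i)$ is a convex combination of $k+1$ limiting subgradients of $Q$ at points within $2L\lambda$ of $(x_i,a_\lambda)$. All these points, vectors and weights are bounded. Let $\lambda\downarrow0$ along a sequence on which they converge. Since $\hat\partial Q$ has closed graph and $Q_\lambda\to Q$ uniformly, we obtain $b\in\operatorname{co}_{d+1}Y$. ■

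The second lemma passes to closed sets. Normals to a level set are approximated by multiples of subgradients at outside points, in the spirit of [12]. An additional penalty keeps the critical points near a prescribed essential set.

**LEMMA 3.2.** Let $\rho:\mathbb R^n\times\mathbb R^d\to[0,\infty)$ be locally Lipschitzian, and put

$$G=\rho^{-1}(0),\qquad Q=\tfrac12\rho^2,\qquad\Sigma(x,a)=\mathbb R_+\operatorname{co}_{k+1}\hat\partial Q(x,a),$$

$$E=\{a\mid G(a)\text{ contains an essential set}\}.$$

Let $\bar a\in E$, and let $X$ be compact with $B\subset X\subset\Omega\cap G(\bar a)$. Assume that

(i) $B\subset G(a)$ for all $a$ near $\bar a$;

(ii) for each $\varepsilon>0$, the set $G(a)\cap(X+\varepsilon\mathbb B)$ contains an essential set for all $a\in E$ near enough to $\bar a$.

Let $\Lambda$ be the cone of all $b$ such that $(0,b)$ is a limit of elements of $\Sigma(x^\nu,a^\nu)$, with $a^\nu\to\bar a$ and $x^\nu\to x\in X$. Then $E$ is locally closed at $\bar a$, and every $b\in\hat N_E(\bar a)$ satisfies

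$$b=\lim_\nu\sum_{i=1}^rb_i^\nu,\qquad(v_i^\nu,b_i^\nu)\in\Sigma(x_i^\nu,a^\nu),\quad v_i^\nu\to0,\quad x_i^\nu\to x_i\in X,\quad a^\nu\to\bar a,\tag{3.7}$$

with $r=d+1$. For the point class one can take $r=1$, so that $\hat N_E(\bar a)\subset\Lambda$. For any class, if $\Lambda$ is pointed, then $N_E(\bar a)\subset\operatorname{co}\Lambda$.

*Proof.* Choose $\varepsilon_0>0$ with $X+\varepsilon_0\mathbb B\subset\Omega$. By (ii), $E$ agrees near $\bar a$ with the set of $a$ for which $G(a)\cap(X+\varepsilon_0\mathbb B)$ is essential. That set is closed by proposition 2.2(a).

*Step 1: proximal normals.* Let $b\ne0$ be a proximal normal to $E$ at a point $a_0$ near $\bar a$. Choose $\sigma\ge0$ and a closed ball $A$ about $a_0$ such that $B\subset G(a)$ on $A$ and

$$b\cdot(a-a_0)\le\sigma|a-a_0|^2\quad\text{for }a\in E\cap A.\tag{3.8}$$

Let $K$ be any essential set with $B\subset K\subset G(a_0)$, and let $\varepsilon>0$ be so small that $W=K+\varepsilon\mathbb B\subset\Omega$. We show that there are $a$, $x_i$ and $(v_i,b_i)\in\Sigma(x_i,a)$, $i=1,\dots,r$, with

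$$|a-a_0|\le\varepsilon,\qquad d_K(x_i)\le\varepsilon,\qquad|v_i|\le\varepsilon,\qquad\Big|b-\sum b_i\Big|\le\varepsilon.\tag{3.9}$$

Put $Q^\nu(x,a)=\nu Q(x,a)+\frac12d_K(x)^2$, and define $q^\nu\ge0$ from $Q^\nu$ by (3.3). Since $K$ is essential, $q^\nu(a_0)=0$. Let $a_\nu$ minimize $q^\nu(a)-b\cdot(a-a_0)+(\sigma+1)|a-a_0|^2$ over $A$. Then

$$q^\nu(a_\nu)+(\sigma+1)|a_\nu-a_0|^2\le b\cdot(a_\nu-a_0).\tag{3.10}$$

In particular $q^\nu(a_\nu)$ is bounded, so there are $\gamma_\nu\in\Gamma_W$ with $\max_sQ(\gamma_\nu(s),a_\nu)\to0$.

Let $a^*$ be a cluster point of $(a_\nu)$. By compactness of $W$, every neighborhood of $G(a^*)\cap W$ contains the image of some $\gamma_\nu$. Hence $a^*\in E$, and (3.8) and (3.10) force $a^*=a_0$. Thus $a_\nu\to a_0$, and $q^\nu(a_\nu)\to0$ by (3.10). For large $\nu$, the vector $b_\nu=b-2(\sigma+1)(a_\nu-a_0)$ is a nonzero proximal subgradient of $q^\nu$ at $a_\nu$.

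For these $\nu$ we have $q^\nu(a_\nu)>0$. Indeed, $\sqrt{Q^\nu}$ is locally Lipschitzian, and hence so is $\sqrt{q^\nu}$. If $q^\nu(a_\nu)=0$, then $q^\nu(a)=O(|a-a_\nu|^2)$, which would force $b_\nu=0$.

Now $Q^\nu(\cdot,a_\nu)$ vanishes on $B$ and is at least $\varepsilon^2/2$ on $\operatorname{bd}W$. So (3.4) holds for large $\nu$. Lemma 3.1 expresses $b_\nu$ as a convex combination $\sum_{i=1}^r\mu_ib_i'$, with

$$(0,b_i')\in\operatorname{co}_{k+1}\hat\partial Q^\nu(x_i,a_\nu),\qquad x_i\in W.$$

By the sum rule and (2.2), $\hat\partial Q^\nu(x,a)\subset\nu\hat\partial Q(x,a)+(\varepsilon\mathbb B\times\{0\})$ for $x\in W$. Hence $(v_i',b_i')\in\Sigma(x_i,a_\nu)$ for some $v_i'$ with $|v_i'|\le\varepsilon$. For large $\nu$, the choices $a=a_\nu$ and $(v_i,b_i)=\mu_i(v_i',b_i')$ give (3.9).

*Step 2: limiting normals.* Formula (3.7) is trivial for $b=0$. A nonzero $b\in\hat N_E(\bar a)$ is a limit of nonzero proximal normals at points $a_0^\nu\to\bar a$. By (ii), there are essential sets $K^\nu\subset G(a_0^\nu)\cap(X+\varepsilon_\nu\mathbb B)$ with $\varepsilon_\nu\to0$. By (i) and $B\subset X$, we may enlarge them to contain $B$. Apply step 1 with tolerances tending to $0$, and pass to a subsequence. This gives (3.7).

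*Step 3: the pointed case.* The cone $\Lambda$ is closed, by a diagonal argument and the compactness of $X$. Suppose it is pointed. The vectors $b_i^\nu$ in (3.7) are then bounded. Otherwise, dividing by $\max_i|b_i^\nu|$ and passing to a subsequence would give elements of $\Lambda$, not all zero, with sum zero. Taking convergent subsequences, we get $\hat N_E(\bar a)\subset\operatorname{co}\Lambda$. Since $\operatorname{co}\Lambda$ is closed, it contains $N_E(\bar a)$. ■

*Proof of theorem 3.1.* Apply lemma 3.2 with $d=m+1$, $a=(u,\alpha)$ and $\rho=d_{\operatorname{epi}P}$. We have $E\subset\operatorname{epi}p$ by (2.3), and the two sets agree near $\bar a$ by (2.5). Conditions (i) and (ii) follow from (2.4) and (2.5). Hence $p$ is strictly lower semicontinuous at $\bar u$.

By (2.2), $\Sigma\subset\Delta^k_{\operatorname{epi}P}$, which proves (a). Proximal normals to an epigraph have nonpositive last coordinate, so we also obtain

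$$\Lambda\subset\{\eta(y,-1)\mid\eta>0,\ y\in M_k\}\cup(M_k^\infty\times\{0\}).\tag{3.11}$$

The rest of the proof uses only (3.11) and lemma 3.2. Assertion (b) follows from $\hat N_E(\bar a)\subset\Lambda$. If $M_k^\infty$ is pointed, then so is $\Lambda$ by (3.11), and therefore $N_{\operatorname{epi}p}(\bar a)\subset\operatorname{co}\Lambda$. By (3.11) again, $(y,-1)\in\operatorname{co}\Lambda$ implies

$$y\in\operatorname{co}M_k+\operatorname{co}M_k^\infty=\operatorname{co}[M_k+M_k^\infty],$$

while $(y,0)\in\operatorname{co}\Lambda$ implies $y\in\operatorname{co}M_k^\infty$. This is (c). If $M_k^\infty=\{0\}$, then $\partial^\infty p(\bar u)=\{0\}$, and (d) follows from the facts recalled in Section 1. ■

**COROLLARY 3.1.1.** Under the hypotheses of theorem 3.1, suppose that $\operatorname{epi}P$ satisfies one of conditions (a)–(c) of proposition 2.1 at each point of $X\times\{\bar a\}$. Then assertions (c) and (d) hold with Clarke's normal cone in (3.1). If $P$ is locally Lipschitzian, then

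$$\partial p(\bar u)\subset\operatorname{co}\{y\mid\exists x\in X\text{ with }P(x,\bar u)=p(\bar u),\ (0,y)\in\operatorname{co}_{k+1}\hat\partial P(x,\bar u)\}.$$

*Proof.* The substitution only enlarges the sets (3.1). Now let $P$ be locally Lipschitzian. If $P(x,\bar u)<p(\bar u)$, then $(x,\bar a)$ is interior to $\operatorname{epi}P$. Otherwise the limiting normal cone there is the pointed cone $\mathbb R_+(\hat\partial P(x,\bar u)\times\{-1\})$. Apply proposition 2.1(a) and theorem 3.1(d). ■

The geometric form of the theorem is a criterion for topological features of a feasible set to survive perturbation.

**COROLLARY 3.1.2.** Let $D\subset\mathbb R^n\times\mathbb R^m$ be closed. Suppose that for $u$ near $\bar u$ the sets $D(u)$ contain $B$ and lie in one compact subset of $\Omega$. If $D(\bar u)$ is essential and

$$x\in D(\bar u),\quad(0,y)\in N^k_D(x,\bar u)\quad\Longrightarrow\quad y=0,$$

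then $D(u)$ is essential for all $u$ near $\bar u$.

*Proof.* Apply lemma 3.2 with $\rho=d_D$ and $X=D(\bar u)$. Then $\Lambda=\{0\}$, so $N_E(\bar u)=\{0\}$ and $\bar u\in\operatorname{int}E$. ■

## 4. LAGRANGE MULTIPLIERS FOR EXPLICIT CONSTRAINTS

We turn to the setting of [18, theorem 3.2], where the multipliers can be described in terms of the separate data.

**THEOREM 4.1.** Let $C\subset\mathbb R^m$ and $D\subset\mathbb R^n$ be closed, let $F:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian, and let $f:\mathbb R^n\to\overline{\mathbb R}$ be lower semicontinuous. Put

$$P(x,u)=\begin{cases}f(x)&\text{if }F(x)+u\in C,\ x\in D,\\+\infty&\text{otherwise,}\end{cases}\qquad H=\{(x,\alpha)\mid x\in D,\ f(x)\le\alpha\}.$$

Define $p$ by (2.3) for a minimax class of dimension at most $k$. Suppose that $p(\bar u)$ is finite and that (2.4) and (2.5) hold. For $\eta\ge0$, let $Y(\eta)$ be the set of $y$ for which there are $x\in X$ and $\xi$ with

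$$y\in N^k_C(F(x)+\bar u),\qquad\xi\in\operatorname{co}_{k+1}\hat\partial(y\cdot F)(x),\qquad(-\xi,-\eta)\in N^k_H(x,p(\bar u)).\tag{4.1}$$

Then assertions (b)–(d) of theorem 3.1 hold with $M_k$ replaced by $Y(1)$ and $M_k^\infty$ by $Y(0)$.

*Remark 4.1.* For the point class these sets are contained in those of [18, (3.15)], so the estimate of [18, theorem 3.2] is included. When $B\ne\varnothing$, condition (2.4) requires $F(B)+\bar u\subset\operatorname{int}C$. Perturbed equality constraints are thus covered only for classes without boundary.

*Proof of theorem 4.1.* We introduce the value of $F$ as an extra decision variable. Let $\iota(x)=(x,F(x))$. Let $\tilde P(x,w,u)$ equal $P(x,u)$ if $w=F(x)$, and $+\infty$ otherwise. Let $\tilde\Gamma$ consist of the maps homotopic in $\Omega\times\mathbb R^m$ to $\iota\circ\gamma$ relative to $\gamma^{-1}(B)$, for some $\gamma\in\Gamma$.

Such a map sends $\gamma^{-1}(B)$ into $\iota(B)$, so $\tilde\Gamma$ is a minimax class of dimension at most $k$ with boundary $\iota(B)$. It is the point class if $\Gamma$ is. The first components of its members belong to $\Gamma$. Hence $\iota(K)$ is essential for $\tilde\Gamma$ exactly when $K$ is essential for $\Gamma$. The minimax value of $\tilde P$ is therefore $p$, and (2.4) and (2.5) hold for it with $\iota(B)$ and $\iota(X)$.

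Apply lemma 3.2 with $a=(u,\alpha)$ and

$$\rho(x,w,u,\alpha)^2=d_H(x,\alpha)^2+|F(x)-w|^2+d_C(w+u)^2.$$

The zero set of $\rho$ is $\operatorname{epi}\tilde P$. At a given point put $e=F(x)-w$. The functions $\frac12|F(x')-w'|^2$ and $e\cdot(F(x')-w')$ differ by a function with Lipschitz modulus $0$ at $(x,w)$. By the sum rule, (2.2) and positive homogeneity, every element of $\Sigma(x,w,u,\alpha)$ therefore has the form

$$(v+\xi,\ y-e',\ y,\ -\eta),$$

where $e'$ is a nonnegative multiple of $e$ and

$$(v,-\eta)\in\Delta^k_H(x,\alpha),\qquad y\in\Delta^k_C(w+u),\qquad\xi\in\operatorname{co}_{k+1}\hat\partial(e'\cdot F)(x).$$

In particular $\eta\ge0$.

Consider a sequence of such elements that defines a vector $(y,-\eta)\in\Lambda$, with $(x^\nu,w^\nu)\to\iota(x)$ and $x\in X$. Then $y^\nu\to y$, $e'^\nu\to y$ and $v^\nu+\xi^\nu\to0$. If $L$ is a Lipschitz constant of $F$ near $x$, then

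$$\hat\partial(e'^\nu\cdot F)(x^\nu)\subset\hat\partial(y\cdot F)(x^\nu)+L|e'^\nu-y|\,\mathbb B.$$

Along a subsequence, $\xi^\nu$ therefore converges to some $\xi\in\operatorname{co}_{k+1}\hat\partial(y\cdot F)(x)$, and $v^\nu\to-\xi$. Thus (4.1) holds. Since (4.1) is positively homogeneous in $(y,\xi,\eta)$, we obtain (3.11) with $Y(1)$ and $Y(0)$. The proof concludes as for theorem 3.1. ■

In ordinary programming problems, the familiar multipliers suffice. Here $\partial F$ denotes Clarke's generalized Jacobian.

**COROLLARY 4.1.1.** In theorem 4.1, let $f$ be locally Lipschitzian, let $D=\mathbb R^n$, and let $C$ be convex or a finite union of convex polyhedra. Then assertions (c) and (d) hold with

$$M=\bigcup_{x\in X,\ f(x)=p(\bar u)}\{y\in N_C(F(x)+\bar u)\mid0\in\partial f(x)+y\,\partial F(x)\},$$

$$M^\infty=\bigcup_{x\in X}\{y\in N_C(F(x)+\bar u)\mid0\in y\,\partial F(x)\}.$$

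If $C$ is a convex cone with nonempty interior, as for inequality constraints, then

$$\partial p(\bar u)\subset\operatorname{co}[M+M^\infty],\qquad\partial^\infty p(\bar u)\subset\operatorname{co}M^\infty$$

hold without any constraint qualification.

*Proof.* By proposition 2.1, $N^k_C\subset N_C$ and $N^k_H\subset N_H$. Moreover $N_H(x,p(\bar u))=\{0\}$ when $f(x)<p(\bar u)$, and $\partial(y\cdot F)=y\,\partial F$ [18, proposition 2.6]. Hence $Y(1)\subset M$ and $Y(0)\subset M^\infty$. In the last case $M^\infty$ lies in the polar of $C$, which is pointed. ■

## 5. SHARPNESS OF THE ESTIMATES

Theorem 3.1 departs from (1.2) in its normal cone, its convex hull and its pointedness assumption. We show that each departure is needed. In all the examples $\bar u=0$, and $X$ is given by proposition 2.3(a).

**Example 5.1** (Clarke's normal cone does not suffice). Let $n=m=k=1$, and let $\Gamma$ be the class of paths in $\mathbb R$ from $-1$ to $1$. The essential sets are the compact sets containing $[-1,1]$. Put

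$$P(x,u)=g(x,u)+x^4-2x^2,\qquad g(x,u)=\max\{0,\ |u|^{1/2}-|x|/|u|\},\qquad g(x,0)=0.$$

Then $P$ is continuous, $P(\pm1,u)=-1$ for $|u|\le1$, and $p(u)=|u|^{1/2}$.

Every proximal subgradient $(v,y)$ of $g$ at $(x,u)$ satisfies

$$|y|\le\tfrac32|u|^{1/2}|v|.\tag{5.1}$$

Indeed, for $0<|x|\le|u|^{3/2}$ it is a multiple of the gradient of $|u|^{1/2}-|x|/|u|$. The components of that gradient have absolute values $|u|^{-1}$ and at most $\frac32|u|^{-1/2}$. For $x=0\ne u$ there is no proximal subgradient. For $|x|>|u|^{3/2}$ the only one is $0$. The same is true at the origin, because $g$ vanishes on an initial segment of every ray off the $u$-axis.

By (5.1), both $\hat\partial P(0,0)$ and $\hat\partial^\infty P(0,0)$ lie in $\mathbb R\times\{0\}$. Near $(x,0)$ with $x\ne0$, the function $P$ does not depend on $u$. Every Clarke normal to $\operatorname{epi}P$ at a point of $X\times\{(0,0)\}$ thus has $u$-component zero. With Clarke's cone in (3.1), assertion (d) would make $p$ Lipschitz continuous near $0$, which it is not.

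**Example 5.2** (the order cannot be lowered). Let $n=k\ge1$ and $m=1$. Let $\Gamma$ consist of the maps $\mathbb B\to\mathbb R^k$ that are the identity on the unit sphere $B$. By Brouwer's theorem, the essential sets are the compact sets containing $\mathbb B$. Let $c_0,\dots,c_k$ be the vertices of a regular simplex centered at $0$, and put

$$P(x,u)=u+\min_jc_j\cdot x+\delta_{2\mathbb B}(x).$$

The minimum is negative for $x\ne0$. Hence $p(u)=u$, condition (2.4) holds, and $X=2\mathbb B$.

By proposition 2.1(a), each vector in $N^{k-1}_{\operatorname{epi}P}(0,0,0)$ is a nonnegative combination of at most $k$ of the vectors $(c_j,1,-1)$. Any $k$ of the $c_j$ are linearly independent, so such a combination vanishes if its $x$-component does. Near the other points of $X\times\{(0,0)\}$, the epigraph coincides with $2\mathbb B\times\mathbb R^2$. Thus $M_{k-1}=\varnothing$ and $M_{k-1}^\infty=\{0\}$, although $\partial p(0)=\{1\}$.

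**Example 5.3** (the convex hull and pointedness are needed). Let $\Omega=\mathbb R\setminus\{0\}$ and $B=\varnothing$. Let $\Gamma$ consist of the maps on $\{1,2\}$ with $\gamma(1)<0<\gamma(2)$, so that $k=0$. Take lower semicontinuous functions $f_1,f_2$ that vanish at $0$. Put $P(-1,u)=f_1(u)$, $P(1,u)=f_2(u)$, and $P=+\infty$ elsewhere. Then

$$p=\max\{f_1,f_2\},\qquad M_0=\hat\partial f_1(0)\cup\hat\partial f_2(0),\qquad M_0^\infty=\hat\partial^\infty f_1(0)\cup\hat\partial^\infty f_2(0).$$

For $f_1(u)=u$ and $f_2(u)=-u$, we get $\hat\partial p(0)=[-1,1]$ and $M_0=\{-1,1\}$. So the convex hull is needed even for limiting subgradients.

Now let $f_1$ and $f_2$ be the indicators of two closed discs in $\mathbb R^2$ that touch externally at $0$. Then $M_0=M_0^\infty$ is a line, while $\partial p(0)=\mathbb R^2$. Without pointedness, (3.2) can therefore fail even after closures are taken.
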